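# Model Aggregation in Federated Learning: A Short Proof of the Rate-Distortion Inner Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uplink of a federated learning (FL) system can be viewed as a lossy distributed source code. Taking this view, Yang, Ding and Yuan showed that the Berger-Tung region of a Gaussian source is an inner bound for model aggregation, even when the local updates have memory. Their argument couples the rotated updates to a memoryless Gaussian source and then invokes Berger-Tung coding. In this paper, we prove the whole inner bound directly. Specifically, we give each possible description a single exponential random label, which both selects the description and, after rounding, serves as the message. One integral and one union bound analyze this code for any number of devices and any input. As a result, only two coordinates of the rotated updates need to be examined. The proof covers arbitrary auxiliary random variables and singular covariance matrices, and it invokes no coding theorem.

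## I. Introduction

In each round of federated learning (FL), $M$ devices describe their local updates over rate-limited links, and a parameter server (PS) estimates a weighted sum of them. The updates are dependent across devices and across coordinates. The main theorem of Yang, Ding and Yuan [1, Proposition 2] states that the Berger-Tung region [2], [3] of a memoryless Gaussian source with the same covariance is nevertheless achievable.

The argument in [1] has three parts. First, the randomly rotated updates are coupled to Gaussian vectors with vanishing normalized squared error. Second, Berger-Tung achievability is quoted from [4, Chapter 12], where it rests on the covering, Markov and mutual packing lemmas. Third, the Gaussian code is applied to the rotated updates. The last part needs a justification that [1] does not supply, since encoders are discontinuous maps.

One line of research simplifies the second part. The authors of [5] use the output statistics of random binning, and those of [6]–[8] use likelihood coders. The shortest treatment known to us is that of Li and Anantharam [10, Section IX], which builds on the Poisson functional representation [9]. For two encoders, it controls a weighted list of candidates for one description by a generalized Poisson matching lemma, and feeds the list into a further matching step. A related refinement technique for networks is developed in [11].

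Another line of research concerns the third part. The authors of [12], [13] convert Gaussian codes into codes for other memoryless sources. They modify a given code to have finite precision and bounded output, and then run it on many interleaved blocks of transformed data.

A proof assembled from these works would construct a Gaussian code and then transfer it to the actual updates. This raises a question: can one elementary code be analyzed on the actual updates directly? We show that it can. Our contributions are as follows.

- We give a code in which each device transmits the rounded value of the random label that selected its description. Its analysis needs no typical sets, no covering, packing, Markov or matching lemma, and no list decoding or time sharing.
- We derive the full inner bound of [1] from this code. Its error bound holds for every input, so no code has to be transferred. A limit law for two coordinates takes the place of the Gaussian coupling.
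- We show that only the convergence of the Gram matrix of the updates is needed, which is weaker than the correlation model of [1].

Section II states the model and the region. Section III presents the scheme and proves the inner bound, and Section IV concludes. Two routine lemmas and a counterexample are given in the appendices.

*Notation:* We write $[n]=\{1,\dots,n\}$. For $\mathcal S\subseteq[M]$, the vector $\mathbf a^{\mathcal S}$ consists of the entries of $\mathbf a$ indexed by $\mathcal S$, and $\mathcal S^c=[M]\setminus\mathcal S$. Conditioning on an empty vector means no conditioning. Logarithms are binary, all maps are measurable, and "pmf" means probability mass function. The symbol $o_P(1)$ denotes a term that tends to zero in probability as $N\to\infty$.

## II. System Model and Aggregation Performance

### A. Model Aggregation

Device $m\in[M]$ holds a random update $\mathbf g_m\in\mathbb R^N$ and sends a message $b_m\in[B_m]$. The PS forms an estimate $\hat{\mathbf g}$ of $\mathbf g=\sum_m c_m\mathbf g_m$, with distortion $d(\mathbf g,\hat{\mathbf g})=\|\mathbf g-\hat{\mathbf g}\|^2/N$. As in [1], the average $\bar g_m$ of the entries of $\mathbf g_m$ reaches the PS at no cost.

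**Definition 1.** A tuple $(R_1,\dots,R_M,D)$ belongs to $\mathcal{RD}^\star$ if, for every $\epsilon>0$ and all large $N$, some deterministic encoders and decoder satisfy $\frac1N\log B_m\le R_m+\epsilon$ for all $m$ and $\mathbb E[d(\mathbf g,\hat{\mathbf g})]\le D+\epsilon$.

### B. Correlation Model

Define the mean-removed updates, their Gram matrix and the limiting covariance by

$$\tilde{\mathbf g}_m=\mathbf g_m-\bar g_m\mathbf 1,\qquad \mathbf G=[\tilde{\mathbf g}_1,\dots,\tilde{\mathbf g}_M],\qquad \boldsymbol\Gamma_N=\frac{\mathbf G^\top\mathbf G}{N},\qquad \boldsymbol\Sigma_X=\lim_{N\to\infty}\mathbb E[\boldsymbol\Gamma_N].$$

**Assumption 1** (the model of [1])**.** There are constants $e_{m,k}$ and random vectors $\mathbf p_k\in\mathbb R^N$ such that $\tilde{\mathbf g}_m=\sum_{k=1}^K e_{m,k}\mathbf p_k$ and

1. $\mathbf p_1,\dots,\mathbf p_K$ are independent;
2. the laws of $\mathbf p_2,\dots,\mathbf p_K$ are invariant under orthogonal maps;
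3. $\|\mathbf p_k\|^2/N$ tends almost surely to a constant $\tau_k^2>0$, and its expectation has the same limit.

**Remark 1.** In [1], the statement about the expectation is treated as a consequence of the almost sure limit and is used in Appendix A there to compute $\boldsymbol\Sigma_X$. It has to be read as part of the model: our Appendix C shows that the inner bound is false without it.

We use Assumption 1 only through the condition

$$\boldsymbol\Gamma_N\to\boldsymbol\Sigma_X\ \text{in probability},\qquad \mathbb E[\boldsymbol\Gamma_N]\to\boldsymbol\Sigma_X. \tag{1}$$

To verify (1), let $j<k$. Then $\mathbf p_k$ is isotropic and independent of $\mathbf p_j$. Hence $\mathbb E[\mathbf p_j^\top\mathbf p_k]=0$, and the cosine of the angle between the two vectors (taken as zero if either vanishes) has second moment at most $1/N$. It follows that $\mathbf p_j^\top\mathbf p_k/N=o_P(1)$. Both limits in (1) therefore exist and have entries $\sum_k e_{m,k}e_{m',k}\tau_k^2$.

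### C. The Region to Be Achieved

Let $\mathbf x=[X_1,\dots,X_M]^\top\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_X)$, $\mathbf c=[c_1,\dots,c_M]^\top$ and $Y=\mathbf c^\top\mathbf x$.

**Definition 2.** A real tuple $(R_1,\dots,R_M,D)$ belongs to $\mathcal{RD}_{\rm in}$ if there are a random vector $\mathbf u=[U_1,\dots,U_M]^\top$ and a function $\hat Y:\mathbb R^M\to\mathbb R$ such that

$$P_{\mathbf u|\mathbf x}=\prod_{m=1}^M P_{U_m|X_m}, \tag{2}$$

$$\sum_{m\in\mathcal S}R_m\ge I(\mathbf x^{\mathcal S};\mathbf u^{\mathcal S}\mid\mathbf u^{\mathcal S^c})\quad\text{for all }\emptyset\ne\mathcal S\subseteq[M],\qquad D\ge\mathbb E[(Y-\hat Y(\mathbf u))^2]. \tag{3}$$

This is the region of [1, Proposition 2]. By the chain rule, its $M$ Markov conditions are equivalent to (2). Its sum-rate condition is the case $\mathcal S=[M]$ of (3).

## III. A Direct Proof of the Inner Bound

In our scheme, each device rotates its update, selects a description of the result, and sends a rounded label. The PS recovers the descriptions, applies $\hat Y$, and rotates back. We describe the modules first and then establish the region.

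### A. Data Processing

We keep the pre-processing of [1]. Let $\mathbf A$ be a public Haar-distributed $N\times N$ orthogonal matrix, independent of the updates. Device $m$ computes

$$[X_m(1),\dots,X_m(N)]^\top=\mathbf A\tilde{\mathbf g}_m .$$

Put $\mathbf x(n)=[X_1(n),\dots,X_M(n)]^\top$, so that $\mathbf x(n)^\top$ is the $n$-th row of $\mathbf{AG}$. We need only the following form of the classical fact that a few coordinates of a random point on a large sphere are nearly Gaussian (see [14]).

**Lemma 1.** *Under (1), the vectors $\mathbf x(1),\dots,\mathbf x(N)$ are exchangeable, $\mathbb E[\mathbf x(1)\mathbf x(1)^\top]\to\boldsymbol\Sigma_X$, and $(\mathbf x(1),\mathbf x(2))$ converges in distribution to two independent copies of $\mathbf x$.*

*Proof.* See Appendix A. ∎

### B. Coding with Rounded Labels

Let $\mathcal A_1,\dots,\mathcal A_M$ be finite sets. Encoder $m$ is given a strictly positive pmf $W_m$ on $\mathcal A_m$, which nobody else needs to know. The decoder uses a strictly positive pmf $Q$ on $\prod_m\mathcal A_m$.

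Fix step sizes $\Delta_m>0$ and positive integers $B_m$. For each $m$ and $a\in\mathcal A_m$, draw an independent public label $T_m(a)$, exponentially distributed with mean one. Its rounded value is $\ell_m(a)=\lceil T_m(a)/\Delta_m\rceil$.

- *Encoding:* Encoder $m$ selects $V_m=\arg\min_a T_m(a)/W_m(a)$ and sends $b_m=\min\{\ell_m(V_m),B_m\}$.
- *Decoding:* Among the tuples $\mathbf a$ with $\ell_m(a_m)=b_m$ for all $m$, the decoder outputs a tuple $\hat{\mathbf v}$ that maximizes $Q$.

Ties are broken in a fixed order, and a fixed tuple is output if there is no candidate. Write $\mathbf v=(V_1,\dots,V_M)$.

**Lemma 2.** *For every tuple $\mathbf a$, we have $\mathbb P(\mathbf v=\mathbf a)=\prod_mW_m(a_m)$ and*

$$\mathbb P(\hat{\mathbf v}\ne\mathbf v\mid\mathbf v=\mathbf a)\le\sum_{m=1}^M e^{-B_m\Delta_m/W_m(a_m)}+\sum_{\emptyset\ne\mathcal S\subseteq[M]}\frac{\prod_{m\in\mathcal S}\Delta_m}{Q(\mathbf a^{\mathcal S}\mid\mathbf a^{\mathcal S^c})}. \tag{4}$$

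*Proof.* Given $T_m(a_m)=t$, the event $V_m=a_m$ says, up to a null set, that $T_m(a')>tW_m(a')/W_m(a_m)$ for all $a'\ne a_m$. Hence

$$\mathbb P\big(V_m=a_m,\ T_m(a_m)>s\big)=\int_s^\infty e^{-t/W_m(a_m)}\,dt=W_m(a_m)\,e^{-s/W_m(a_m)} .$$

Different encoders have independent labels, and they remain independent given $\mathbf v=\mathbf a$. Taking $s=0$ gives the law of $\mathbf v$. Taking $s=B_m\Delta_m$ shows that the first sum in (4) bounds the conditional probability that $\ell_m(V_m)>B_m$ for some $m$.

If there is no such overflow, an error requires a tuple $\mathbf a'\ne\mathbf a$ with $Q(\mathbf a')\ge Q(\mathbf a)$ and the same rounded labels as $\mathbf a$. Group the tuples with $Q(\mathbf a')\ge Q(\mathbf a)$ by the set $\mathcal S=\{m:a_m'\ne a_m\}$. Since $Q(\cdot\mid\mathbf a^{\mathcal S^c})$ sums to one, the group of $\mathcal S$ has at most $1/Q(\mathbf a^{\mathcal S}\mid\mathbf a^{\mathcal S^c})$ members.

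Fix a member $\mathbf a'$ and $m\in\mathcal S$. Given $V_m=a_m$ and $T_m(a_m)=t$, the label $T_m(a_m')$ is a unit exponential conditioned to exceed a constant, so its density is at most one. It therefore lies in the rounding interval of $t$ with probability at most $\Delta_m$. By independence, all rounded labels of $\mathbf a'$ match with probability at most $\prod_{m\in\mathcal S}\Delta_m$. The union bound gives (4). ∎

**Remark 2.** The selection rule is the Gumbel-max rule, or exponential functional representation [9]. Its use to avoid the Markov lemma follows [10], where the message is an additional uniform coordinate of the selected point. Grouping competitors by $\mathcal S$ comes from the binning proof of the Slepian-Wolf theorem [15]. The rate accounting below, in which device $m$ saves $H(U_m|X_m)$ on a Slepian-Wolf rate, is that of [5]. The step we have not seen elsewhere is to use the rounded label itself as the bin index. It reduces the analysis of a competitor to the fact that an exponential density is at most one.

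### C. Choice of Test Channels

Call $\mathbf u$ *regular* if (2) holds, each $U_m$ takes values in a finite set $\mathcal U_m$, and each function $x\mapsto w_m(u|x)=\mathbb P(U_m=u\mid X_m=x)$ is continuous on $\mathbb R$ and bounded away from zero. For finite alphabets, put

$$h_m=H(U_m\mid X_m),\qquad H_{\mathcal S}=H(\mathbf u^{\mathcal S}\mid\mathbf u^{\mathcal S^c}).$$

By (2), the mutual information in (3) then equals $H_{\mathcal S}-\sum_{m\in\mathcal S}h_m$.

**Lemma 3.** *For every $(R_1,\dots,R_M,D)\in\mathcal{RD}_{\rm in}$ and $\delta>0$, there are a regular $\mathbf u$ and a function $\hat Y$ such that*

$$H_{\mathcal S}\le\sum_{m\in\mathcal S}(R_m+h_m)+\delta\quad\text{for all }\mathcal S\ne\emptyset,\qquad\mathbb E[(Y-\hat Y(\mathbf u))^2]\le D+\delta. \tag{5}$$

*Proof.* See Appendix B. ∎

### D. The Inner Region $\mathcal{RD}_{\rm in}$

**Proposition 1.** *Under (1), and in particular under Assumption 1, $\mathcal{RD}_{\rm in}\subseteq\mathcal{RD}^\star$.*

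*Proof.* Fix a tuple in $\mathcal{RD}_{\rm in}$ and $\delta>0$. Take $\mathbf u$ and $\hat Y$ from Lemma 3, and let $q$ be the pmf of $\mathbf u$, which is strictly positive. With labels independent of $\mathbf A$ and the updates, run the code of Section III-B with

$$\mathcal A_m=\mathcal U_m^N,\qquad W_m=\bigotimes_{n=1}^N w_m(\cdot\mid X_m(n)),\qquad Q=q^{\otimes N},$$

$$\Delta_m=2^{-N(R_m+h_m+2\delta)},\qquad B_m=\big\lceil2^{N(R_m+3\delta)}\big\rceil .$$

Let $\mathbf u(n)$ and $\hat{\mathbf u}(n)$ collect the $n$-th letters of the selected and the decoded words, respectively. The PS outputs

$$\hat{\mathbf g}=\mathbf A^\top\big[\hat Y(\hat{\mathbf u}(1)),\dots,\hat Y(\hat{\mathbf u}(N))\big]^\top+\Big(\sum_m c_m\bar g_m\Big)\mathbf 1 .$$

By Lemma 2, given $\mathbf{AG}$, the vectors $\mathbf u(n)$ are independent with laws $\prod_m w_m(\cdot\mid X_m(n))$. In particular, the pairs $(\mathbf x(n),\mathbf u(n))$ are exchangeable. For a function $\phi$ of such a pair, write

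$$\bar\phi(\mathbf z)=\sum_{\mathbf s\in\prod_m\mathcal U_m}\phi(\mathbf z,\mathbf s)\prod_m w_m(s_m|z_m),\qquad \mathbf z\in\mathbb R^M .$$

*1) A law of large numbers:* If $\phi$ is bounded and is continuous in its first argument, then

$$\frac1N\sum_{n=1}^N\phi(\mathbf x(n),\mathbf u(n))=\mathbb E[\phi(\mathbf x,\mathbf u)]+o_P(1). \tag{6}$$

Indeed, subtract a constant so that $\mathbb E[\phi(\mathbf x,\mathbf u)]=0$. The second moment of the left side is then at most

$$\|\phi\|_\infty^2/N+\big|\mathbb E[\bar\phi(\mathbf x(1))\,\bar\phi(\mathbf x(2))]\big| .$$

Since $\bar\phi$ is bounded and continuous, Lemma 1 shows that this tends to $(\mathbb E[\bar\phi(\mathbf x)])^2=0$.

*2) Decoding error:* By regularity, (6) applies to $-\log w_m(s_m|z_m)$ and to $-\log q(\mathbf s^{\mathcal S}\mid\mathbf s^{\mathcal S^c})$. This gives

$$W_m(V_m)=2^{-N(h_m+o_P(1))},\qquad Q(\mathbf v^{\mathcal S}\mid\mathbf v^{\mathcal S^c})=2^{-N(H_{\mathcal S}+o_P(1))} .$$

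By (5) and the choice of $\Delta_m$ and $B_m$,

$$\frac{B_m\Delta_m}{W_m(V_m)}\ge2^{N(\delta+o_P(1))},\qquad\frac{\prod_{m\in\mathcal S}\Delta_m}{Q(\mathbf v^{\mathcal S}\mid\mathbf v^{\mathcal S^c})}\le2^{-N(\delta+o_P(1))} .$$

Thus (4) yields $\mathbb P(\hat{\mathbf v}\ne\mathbf v\mid\mathbf{AG},\mathbf v)=o_P(1)$. This conditional probability is at most one, so $\mathbb P(\hat{\mathbf v}\ne\mathbf v)\to0$.

*3) Distortion:* Orthogonality of $\mathbf A$, the triangle inequality in $L^2$ and exchangeability give

$$\sqrt{\mathbb E[d(\mathbf g,\hat{\mathbf g})]}\le\sqrt{\mathbb E\big[(\mathbf c^\top\mathbf x(1)-\hat Y(\mathbf u(1)))^2\big]}+2\max|\hat Y|\,\sqrt{\mathbb P(\hat{\mathbf v}\ne\mathbf v)},$$

where the maximum is over the finite set $\prod_m\mathcal U_m$. The expectation on the right equals

$$\mathbb E[(\mathbf c^\top\mathbf x(1))^2]+\mathbb E[\bar\psi(\mathbf x(1))],\qquad\text{where }\ \psi(\mathbf z,\mathbf s)=\hat Y(\mathbf s)^2-2\hat Y(\mathbf s)\,\mathbf c^\top\mathbf z .$$

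The first term tends to $\mathbb E[Y^2]$ by Lemma 1. The function $\bar\psi$ is continuous and grows at most linearly. By Lemma 1, $\bar\psi(\mathbf x(1))$ therefore converges in distribution and is bounded in $L^2$ for large $N$, so its mean tends to $\mathbb E[\bar\psi(\mathbf x)]$. Consequently,

$$\limsup_{N\to\infty}\mathbb E[d(\mathbf g,\hat{\mathbf g})]\le\mathbb E[(Y-\hat Y(\mathbf u))^2]\le D+\delta .$$

Finally, $\mathbf A$ and the labels are independent of the updates. For each $N$, some realization of them has expected distortion no larger than the average, and fixing it makes the code deterministic. Since $R_m\ge0$ by (3), its rates are at most $R_m+3\delta+1/N$. Taking $\delta=\epsilon/4$ meets Definition 1. ∎

## IV. Conclusion

In this paper, we proved the inner bound of [1] without first constructing a code for a Gaussian source. Sending a rounded exponential label gave an error bound valid for every input and any number of devices. A second-moment computation on two rotated coordinates then yielded the whole region. The argument also showed that the inner bound depends on the correlation model only through the convergence of the Gram matrix.

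## Appendix A: Proof of Lemma 1

Permuting the rows of $\mathbf A$ preserves its law. This gives exchangeability, and hence

$$\mathbb E[\mathbf x(1)\mathbf x(1)^\top]=\mathbb E[(\mathbf{AG})^\top\mathbf{AG}]/N=\mathbb E[\boldsymbol\Gamma_N]\to\boldsymbol\Sigma_X .$$

For $N\ge M$, take a polar decomposition $\mathbf G=\sqrt N\,\mathbf O\,\boldsymbol\Gamma_N^{1/2}$ with $\mathbf O^\top\mathbf O=\mathbf I_M$. It exists whatever the rank of $\mathbf G$. Let $\mathbf Z$ be an independent $N\times M$ matrix with i.i.d. standard Gaussian entries and rows $\mathbf z_n^\top$.

Given $\mathbf G$, both $\mathbf{AO}$ and $\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1/2}$ have orthonormal columns, and their laws are invariant under left multiplication by orthogonal matrices. There is only one such law. Thus $(\mathbf x(1),\mathbf x(2))$ is distributed as $(\mathbf C_N\mathbf z_1,\mathbf C_N\mathbf z_2)$, where

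$$\mathbf C_N=\boldsymbol\Gamma_N^{1/2}(\mathbf Z^\top\mathbf Z/N)^{-1/2}.$$

By (1), the law of large numbers and the continuity of the positive semidefinite square root, $\mathbf C_N\to\boldsymbol\Sigma_X^{1/2}$ in probability. Slutsky's theorem finishes the proof. ∎

## Appendix B: Proof of Lemma 3

Start with $\mathbf u$ and $\hat Y$ satisfying (2) and (3). We make two approximations, each of which increases the right sides in (3) by at most $\delta/2$.

*1) Finite alphabets:* Quantize each $U_m$ along a refining sequence of finite partitions that generates the Borel sets of $\mathbb R$. The resulting vectors $\mathbf u_j$ satisfy (2). Mutual information converges along such partitions [16], that is,

$$I(\mathbf x;\mathbf u_j^{\mathcal T})\uparrow I(\mathbf x;\mathbf u^{\mathcal T})\quad\text{for every }\mathcal T\subseteq[M].$$

These limits are at most $\sum_mR_m<\infty$. By (2) and the chain rule,

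$$I(\mathbf x^{\mathcal S};\mathbf u^{\mathcal S}\mid\mathbf u^{\mathcal S^c})=I(\mathbf x;\mathbf u)-I(\mathbf x;\mathbf u^{\mathcal S^c}),$$

and likewise for $\mathbf u_j$. Hence all the rate bounds converge. Moreover, $\mathbb E[Y|\mathbf u_j]\to\mathbb E[Y|\mathbf u]$ in $L^2$ by martingale convergence, and $\mathbb E[Y|\mathbf u]$ has mean squared error at most $D$. Replace $\mathbf u$ and $\hat Y(\mathbf u)$ by $\mathbf u_j$ and $\mathbb E[Y|\mathbf u_j]$ for a large $j$.

*2) Continuity and positivity:* Keep the alphabets and $\hat Y$ fixed. Continuous functions are dense in $L^1(P_{X_m})$, so each $w_m(u|\cdot)$ is the $P_{X_m}$-almost everywhere limit of a sequence of continuous functions. Clip the $j$-th function to $[1/j,1]$ and normalize over $u\in\mathcal U_m$.

This gives regular channels $w_{m,j}$ with $w_{m,j}(u|X_m)\to w_m(u|X_m)$ almost surely, for all $m$ and $u$ simultaneously. By dominated convergence, the pmf of $\mathbf u$, the entropies $h_m$ and the distortion

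$$\sum_{\mathbf s}\mathbb E\Big[(Y-\hat Y(\mathbf s))^2\prod_m w_{m,j}(s_m|X_m)\Big]$$

all converge to their values under the channels $w_m$. So does each $H_{\mathcal S}$, being a continuous function of the pmf. A large $j$ gives (5). ∎

## Appendix C: Necessity of the Moment Condition

This appendix supports Remark 1 and is not used in the proof.

Let $M=K=1$, $c_1=e_{1,1}=1$, $N\ge2$ and $L=2^{N^2}$. Put $\mathbf g_1=\mathbf p_1=\sqrt N\,\xi_N\mathbf r$, where $\mathbf r$ is a fixed unit vector orthogonal to $\mathbf 1$. Let $\xi_N=4^j$ with probability $16^{-j}/L$ for each $j\in[L]$, and let $\xi_N=1$ otherwise.

By the Borel-Cantelli lemma, $\|\mathbf p_1\|^2/N\to1$ almost surely. However, $\boldsymbol\Sigma_X=\lim\mathbb E[\xi_N^2]=2$. A Gaussian test channel shows that $(R_1,D)=(2,1/8)$ lies in $\mathcal{RD}_{\rm in}$.

The $L$ balls with centers $\sqrt N4^j\mathbf r$ and radii $\sqrt N4^j/2$ are disjoint. Since $\bar g_1=0$, a decoder has at most $B_1$ outputs, so at least $L-B_1$ of the balls contain no output. Each such ball contributes at least $1/(4L)$ to the expected distortion. At any finite rate, the distortion is therefore at least $(1-B_1/L)/4\to1/4$. Hence $(2,1/8)\notin\mathcal{RD}^\star$.
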